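\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Vn}{V_{\mathrm{nom}}}
\newcommand{\Vd}{V_\Delta}
\newcommand{\tw}{\tilde w}
\newcommand{\tz}{\tilde z}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Analysis of Optimization-Based Voltage Control for Virtual Power Plants: Exact Gain Conditions for Stability on Every Lossless, Decoupled Network}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section{The Sampled-Data Virtual Power Plant Model}\label{sec:setup}

This paper determines the gains for which the secondary voltage controller of Khatana, Chakraborty and Salapaka~\cite{KCS} is stable on every network of their lossless, angle-decoupled model. In that model, $n$ grid-forming inverters occupy the buses of a connected graph. Lines have susceptances $B_{ij}=B_{ji}<0$, and shunts have susceptances $B_i^{\rm sh}<0$. The voltage $V_i$, reactive power $Q_i$ and filtered reactive power $q_i$ satisfy
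\begin{align}
Q_i(V)&=|B_i^{\rm sh}|V_i^2+V_i\sum_{j\ne i}|B_{ij}|(V_i-V_j)=:V_i(\mathcal BV)_i,\label{eq:Q}\\
\tau_i\dot q_i&=-q_i+Q_i(V),\qquad V_i=\Vn-k_iq_i+u_i/a_i,\label{eq:droop}
\end{align}
where $\tau_i>0$ and the matrix $\mathcal B$ is symmetric positive definite. The droop coefficient $r_i>0$ and the design gains $\beta_{V_i},\beta_{Q_i}>-1$ enter through
\[
a_i:=1+\beta_{V_i},\qquad b_i:=1+\beta_{Q_i},\qquad k_i:=r_ib_i/a_i .
\]

Measurements are taken at $t_0=0$ and $t_{s+1}=t_s+\Delta_s+\Delta$, with $\Delta_s\ge0$ and $\Delta>0$. After $t_s$, each input $u_i$ is held for a time $\Delta_s$ and then moves linearly to the value $x_s$, which it reaches at $t_{s+1}$. With the consensus constraints of~\cite{KCS} eliminated, $x_s$ solves
\begin{equation}\label{eq:opt}
\min_{x\in\mathbb R}\ \sum_i\tfrac12\big(x-\alpha_i(t_s)\big)^2\quad\text{subject to}\quad |x-m_i(t_s)|\le\Vd\ \text{ for all } i,
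\end{equation}
where $0<\Vd<\Vn$ and
\[
\alpha_i:=b_i(\Vn-V_i)+(1-a_i)r_iq_i,\qquad m_i:=b_ir_iq_i+(a_i-1)(V_i-\Vn).
\]
As in~\cite[Theorem~1]{KCS}, the problem is solved exactly. All inputs agree from $t_1$ on, so after shifting the time origin we may write $u_i=u$. The state is $(u,q)$.

By~\eqref{eq:droop}, $m_i=u+\Vn-V_i$. Hence~\eqref{eq:opt} is feasible exactly when $\max_iV_i-\min_iV_i\le2\Vd$, and we call such a state \emph{feasible}. With $\bar\alpha:=\frac1n\sum_i\alpha_i$, the minimizer is given by a median of three numbers, evaluated at $t_s$:
\begin{equation}\label{eq:med}
x_s-u=\med\big\{\Vn-\Vd-\min_iV_i,\ \ \bar\alpha-u,\ \ \Vn+\Vd-\max_iV_i\big\}.
\end{equation}
The controller of~\cite{KCS} is undefined at infeasible states. We use~\eqref{eq:med} there too, which leaves every solution of the original loop unchanged.

A \emph{configuration} is a choice of $n$, the graph, the susceptances, the $r_i$ and $\tau_i$, the band $\Vd$ and the sampling times. A solution is \emph{positive} if it exists for all $t\ge0$ with every $V_i>0$. A \emph{steady state} is a constant positive solution, and its stability is meant in the sense of Lyapunov. A set is \emph{invariant} if a solution that lies in it at a sampling instant stays in it for as long as the voltages stay positive. The gains are \emph{matched} if all $\beta_{V_i}$ are equal.

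The closest earlier result is~\cite[Theorem~1]{KCS}, which reappears as~\cite[Theorem~1]{KCS2}. It assumes $\tau_i\ge1$ and positive voltages, takes feasibility for granted, and gives an invariant ellipsoid. Its proof needs an inequality that fails for strong lines or fast ramps; see~\eqref{eq:old} below. Those papers also treat the existence and properties of a steady state, but not convergence to it. The analysis of an earlier version of the controller~\cite{KCS0} assumes that a steady state is reached. We prove the following.
\begin{itemize}
\item Theorem~\ref{thm:main} gives a necessary and sufficient condition on a set of gains for stability in every configuration. Under it, the steady state is unique, balls of every radius around it are invariant, and every positive solution converges geometrically.
\item Theorem~\ref{thm:box} gives invariant boxes and an ultimate bound for positive solutions, independent of $n$ and of the lines, under a weaker hypothesis than the one needed in~\cite{KCS}. Two further inequalities guarantee positivity and feasibility.
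\item Theorem~\ref{thm:load} is a load-dependent convergence test for arbitrary gains. For matched gains it is exact in the worst case at each load level, apart from the case of equality.
\item Theorem~\ref{thm:tuning} shows that the power-sharing tuning proposed in~\cite{KCS} makes every feasible steady state unstable at light load, and that a relaxed update repairs it. Theorem~\ref{thm:freq} treats the frequency loop when the voltages converge exponentially.
\end{itemize}

Several of our tools are known. The convex function in Lemma~\ref{lem:steady} comes from energy-based analyses of droop control~\cite{Schiffer,DPM}. The cooperative structure of voltage dynamics was exploited for quadratic droop in~\cite{JSJ}, and tracking the largest coordinate is a standard consensus argument~\cite{Moreau}. Small-gain arguments for monotone systems go back to~\cite{AS} and were applied to feedback optimization in~\cite{BD}. Relaxed updates are used in sampled-data feedback optimization in~\cite{Belgioioso}.

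\section{Stability Analysis}

We first pass to coordinates in which the lines act by averaging. Fix a number $h>0$ and set
\begin{gather*}
w:=hu,\qquad z_i:=\Vn+w-V_i,\qquad \sigma_i:=k_i|B_i^{\rm sh}|,\qquad\sigma:=\max_i\sigma_i,\\
\epsilon_i:=\frac1{ha_i}-1,\qquad \vartheta:=\max_i|\epsilon_i|\Big(1+\frac{2\tau_i}{\Delta}\Big).
\end{gather*}
Then $k_iq_i=z_i+\epsilon_iw$, and \eqref{eq:Q}--\eqref{eq:droop} become
\begin{equation}\label{eq:z}
\tau_i\dot z_i=-z_i+\sigma_iV_i^2+k_iV_i\sum_{j\ne i}|B_{ij}|(z_j-z_i)-\epsilon_i(w+\tau_i\dot w).
\end{equation}
The update~\eqref{eq:med} reads $w(t_{s+1})=\Phi(w(t_s),z(t_s))$, where
\begin{equation}\label{eq:Phi}
\Phi(w,z):=\med\Big\{(1-h)w+h(\max_iz_i-\Vd),\ -pw+\frac1n\sum_i\kappa_iz_i,\ (1-h)w+h(\min_iz_i+\Vd)\Big\}
\end{equation}
and
\[
\kappa_i:=h\Big(b_i+\frac{a_i(1-a_i)}{b_i}\Big),\qquad p:=\frac hn\sum_i\Big(b_i-\epsilon_i\frac{a_i(1-a_i)}{b_i}\Big).
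\]
For matched gains $a_i=a$ we take $h=1/a$ unless stated otherwise. In that case $\vartheta=0$, $z_i=k_iq_i$, $p=\frac1n\sum_ib_i/a$ and $\kappa_i=b_i/a+(1-a)/b_i$. The gain of the update is measured by
\begin{equation}\label{eq:rho}
\rho(\gamma):=\max\{|1-h|+h\gamma,\ |p|+\kappa\gamma\},\qquad\kappa:=\frac1n\sum_i|\kappa_i|.
\end{equation}

Steady-state values carry a star. Given a steady state and numbers $\gamma,\overline V>0$, write $\tw:=w-w^\star$, $\tz:=z-z^\star$ and
\begin{gather*}
W_\gamma:=\max\{|\tw|,\|\tz\|_\infty/\gamma\},\qquad c_i:=k_iQ_i^\star/V_i^\star,\qquad c_-:=\max\{0,-\min_ic_i\},\\
g(\overline V):=\sigma\overline V+\max_ic_i,\qquad \gamma_0(\overline V):=\frac{g(\overline V)+\vartheta+2c_-}{1+g(\overline V)} .
\end{gather*}
Here $g>0$, because $Q_i^\star>0$ at a bus of largest voltage. Throughout, we use the fact that a maximum of finitely many Lipschitz functions has, almost everywhere, the derivative of any function attaining it. The lemmas cited below are proved in Section~\ref{sec:support}.

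\subsection{Analysis of the Voltage Loop}

Suppose that inverters are to be connected without knowledge of the network, each taking its gains from a fixed set $\mathcal G$. The main result identifies the sets for which this is always stable. Distance from a steady state is measured by
\[
W:=\max_i\max\big\{|u-u^\star|/a_i,\ k_i|q_i-q_i^\star|\big\},\qquad\text{so that}\quad\|V-V^\star\|_\infty\le2W .
\]

\begin{theorem}\label{thm:main}
Let $\mathcal G\subset(-1,\infty)^2$ be a nonempty set of pairs $(\beta_V,\beta_Q)$. The following are equivalent.
\begin{enumerate}
\item[(i)] In every configuration with gains from $\mathcal G$, every feasible steady state is stable.
\item[(ii)] All pairs in $\mathcal G$ have the same $\beta_V$, and each pair satisfies
\begin{equation}\label{eq:region}
0\le\beta_V\le1+\beta_Q\le\frac{1+\beta_V+\sqrt{(1+\beta_V)(1+9\beta_V)}}{4}.
\end{equation}
\item[(iii)] In every configuration with gains from $\mathcal G$ there is exactly one steady state, and $\{W\le R\}$ is invariant for every $R>0$. For each $R$ there is $\lambda\in(0,1)$ such that every positive solution with $W(0)\le R$ satisfies
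\[
W(t)\le2\lambda^sW(0)\qquad\text{for all } s\ge0 \text{ and } t\ge t_s.
\]
Every solution with $W(0)<\frac12\min_iV_i^\star$ is positive.
\end{enumerate}
\end{theorem}

\begin{proof}
Clearly (iii) implies (i).

\step{Step 1: Meaning of the gain condition.}
For one pair, the inequality $|1-1/a|+1/a\le1$ says that $a\ge1$. The inequality
\begin{equation}\label{eq:pair}
\frac ba+\Big|\frac ba+\frac{1-a}b\Big|\le1
\end{equation}
says that $a-1\le b$ and $2b^2-ab-a(a-1)\le0$. For $a\ge1$ and $b>0$, the last condition is $4b\le a+\sqrt{a(9a-8)}$. Thus~\eqref{eq:region} is equivalent to $\rho(1)\le1$ for a single bus with that pair. It also implies $b<a$.

\step{Step 2: Invariance under (ii).}
The gains are matched, so $W=W_1$. Averaging~\eqref{eq:pair} over the buses gives $p+\kappa\le1$, and we have $0<p<1$ and $0<h\le1$. Therefore
\begin{equation}\label{eq:rho1}
\rho(1)\le1,\qquad\rho(\gamma)<1\quad\text{for }0\le\gamma<1 .
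\end{equation}
Lemma~\ref{lem:steady} provides a steady state with $c_-=0$. Hence $\gamma_0(\overline V)=g/(1+g)<1$ for every $\overline V$. Lemma~\ref{lem:period}(c) with $\gamma=1$ then applies on any compact time interval on which the voltages are positive, and shows that $\{W\le R\}$ is invariant. If $2R<\min_iV_i^\star$, this set is compact and all its voltages are positive, so solutions that start in it are positive.

\step{Step 3: Convergence and uniqueness under (ii).}
A positive solution with $W(0)\le R$ obeys $V_i\le\overline V:=\max_jV_j^\star+2R$. Take $\gamma:=(1+\gamma_0(\overline V))/2$. By~\eqref{eq:rho1} and Lemma~\ref{lem:period}(c), we have $W_\gamma(t)\le\lambda^sW_\gamma(0)$ for $t\ge t_s$, with $\lambda<1$ given by~\eqref{eq:rate}. Since $W\le W_\gamma\le2W$, the stated estimate follows. Any steady state is a positive solution, so it must equal the given one. This proves (iii).

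\step{Step 4: Necessity.}
Assume (i). If some pair violated~\eqref{eq:region}, a single bus with that pair would have $\rho(\gamma)>1$ for some $\gamma\in(0,1)$. Lemma~\ref{lem:matched} would then give an unstable feasible steady state. So all pairs satisfy~\eqref{eq:region}, and in particular $\beta_V\ge0$. Lemma~\ref{lem:mismatch} now excludes two different values of $\beta_V$.
\end{proof}

At a feasible steady state, Lemma~\ref{lem:steady} gives $g\le2\sigma(\Vn+\Vd+R)$ in Step~3. The factor $\lambda$ can then be chosen independently of the lines and of the delays $\Delta_s$.

The sets in Theorem~\ref{thm:main} are centered at the steady state. The next result gives sets that can be computed from the data alone, and it allows unmatched gains.

\begin{theorem}\label{thm:box}
Consider any configuration, any gains and any $h>0$.
\begin{enumerate}
\item[(a)] Let $U,Z,Z'\ge0$ satisfy
\begin{equation}\label{eq:box}
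|1-h|U+h(Z+\Vd)\le U,\qquad\vartheta U+\sigma(\Vn+U-Z)^2\le Z,\qquad\vartheta U\le Z'\le Z .
\end{equation}
Then $\mathcal P:=\{|w|\le U,\ -Z'\le z_i\le Z\text{ for all }i\}$ is invariant, and $|V_i-\Vn|\le U+Z$ on $\mathcal P$. If $U+Z<\Vn$, every solution starting in $\mathcal P$ is positive. If $Z+Z'\le2\Vd$, every state in $\mathcal P$ is feasible.
\item[(b)] Suppose that $h\le1$ and $\vartheta<1$, and let
\[
Z_0:=\frac{\vartheta\Vd+\sigma(\Vn+\Vd)^2}{1-\vartheta}.
\]
Then~\eqref{eq:box} holds for every $Z\ge Z_0$, with $U=Z+\Vd$ and any $Z'\in[\vartheta U,Z]$. Every positive solution is bounded and satisfies
\[
\limsup_{t\to\infty}\|z\|_\infty\le Z_0,\qquad\limsup_{t\to\infty}|w|\le Z_0+\Vd,\qquad\limsup_{t\to\infty}|V_i-\Vn|\le2Z_0+\Vd .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: Bounds on the input.}
The median in~\eqref{eq:Phi} lies between its first and third arguments, so
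\begin{equation}\label{eq:wstep}
|w(t_{s+1})|\le|1-h|\,|w(t_s)|+h\big(\|z(t_s)\|_\infty+\Vd\big).
\end{equation}
Let the state be in $\mathcal P$ at $t_s$. Then $|w|\le U$ and $|\dot w|\le2U/\Delta$ on $[t_s,t_{s+1}]$. The last term of~\eqref{eq:z} therefore has modulus at most $\vartheta U$.

\step{Step 2: Maximum principle.}
While the voltages are positive, the line term in~\eqref{eq:z} is nonpositive at a bus where $z_i$ is largest. If this largest value exceeds $Z$, then $0<V_i\le\Vn+U-Z$ at that bus, and
\[
\tau_i\dot z_i\le-z_i+\sigma(\Vn+U-Z)^2+\vartheta U<0 .
\]
At a bus where $z_i$ is smallest, $\tau_i\dot z_i\ge-z_i-\vartheta U$, which is positive if $z_i<-Z'$. Thus the state stays in $\mathcal P$ up to $t_{s+1}$, and induction on $s$ gives invariance. The other claims in (a) follow from $V_i-\Vn=w-z_i$ and the compactness of $\mathcal P$.

\step{Step 3: Ultimate bound.}
The first claim in (b) follows by substitution. The boxes with $Z'=Z\ge Z_0$ cover the state space, so every positive solution is bounded. Let $L:=\limsup\|z\|_\infty$. By~\eqref{eq:wstep}, $\limsup|w|\le L+\Vd$.

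Suppose that $L>Z_0$, and let $\varepsilon>0$ be small. At almost every sufficiently late time with $\|z\|_\infty\ge L-\varepsilon$, the estimates of Step~2 give, for a maximizing bus $i$,
\[
\tau_i\frac{d}{dt}\|z\|_\infty\le-(L-\varepsilon)+\vartheta(L+\Vd+\varepsilon)+\sigma(\Vn+\Vd+2\varepsilon)^2 .
\]
As $\varepsilon\to0$, the right side tends to $-(1-\vartheta)(L-Z_0)<0$. For small $\varepsilon$, then, $\|z\|_\infty$ eventually stays at or below $L-\varepsilon$. This contradicts the definition of $L$.
\end{proof}

Together, the two theorems give a statement with no assumption on the trajectory. Let the gains satisfy Theorem~\ref{thm:main}(ii), and let $\sigma(\Vn+\Vd)^2\le2\Vd$ and $5\Vd<\Vn$. Take $Z=2\Vd$, $Z'=0$ and $U=3\Vd$. Every solution starting in $\mathcal P$, including the one from $u=0$, $q=0$, is then positive, always feasible and geometrically convergent. This holds for any number of buses, any lines, any filters and any sampling times.

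To compare with~\cite[Theorem~1]{KCS}, we use its notation in this paragraph. Its proof uses the inequality $c_\star<\alpha\rho_\Omega$ without deriving it, so that inequality has to be read as a hypothesis. The definitions there give $\alpha\rho_\Omega\le c_VR_V^2$, $X_\star\ge B_1R_V$ and $L_Q\ge2\sqrt n\,\Vn\max_i\mathcal B_{ii}$. The input estimates require $K_u\ge1/(3a_{\min}\tau_{\max}^2)$ and $K_d\ge1/(3a_{\min}\tau_{\max})$. Eliminating $\varepsilon_u$, $\varepsilon_d$ and $\varepsilon_{r,2}$ by the arithmetic--geometric mean inequality shows that the hypothesis forces
\begin{equation}\label{eq:old}
\frac{\max_ib_i+\sqrt n\max_i|\beta_{V_i}|}{a_{\min}}\Big(1+\frac{2\tau_{\max}}\Delta\Big)+\frac{2\sqrt n\,\Vn^2\,\|k\|_2\max_i\mathcal B_{ii}}{R_V}<1 .
\end{equation}
For $h=1$ we have $|\epsilon_i|=|\beta_{V_i}|/a_i$, so~\eqref{eq:old} implies $\vartheta<1$. Hence Theorem~\ref{thm:box}(b) applies whenever the earlier hypothesis holds. It also applies to all matched gains with $\beta_V\ge0$, with no further condition.

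Gains outside Theorem~\ref{thm:main}(ii) can still give convergence when the load is limited. We measure the load at a steady state by $g^\star:=g(\max_iV_i^\star)$. For matched gains and a feasible steady state, Lemma~\ref{lem:steady} gives $g^\star\le2\sigma(\Vn+\Vd)$.

\begin{theorem}\label{thm:load}
\begin{enumerate}
\item[(a)] For arbitrary gains, a steady state exists if $a_{\max}\Vd<a_{\min}\Vn$. Suppose that a steady state satisfies $\rho(\gamma_0(\overline V))<1$ for some $h>0$ and $\overline V>\max_iV_i^\star$. Then it is stable, and every positive solution with $\max_iV_i(t)\le\overline V$ for all large $t$ converges to it, geometrically in $s$.
\item[(b)] Fix $n$, matched gains and $\hat g>0$. If $\rho(\hat g/(1+\hat g))<1$, every steady state with $g^\star\le\hat g$ is asymptotically stable, in every configuration. If $\rho(\hat g/(1+\hat g))>1$, some configuration has an unstable feasible steady state with $g^\star\le\hat g$.
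\end{enumerate}
\end{theorem}

\begin{proof}
Existence is part of Lemma~\ref{lem:steady}. The function $\rho$ is continuous and nondecreasing, and $\rho(1)\ge1$. So there is $\gamma\in(\gamma_0,1)$ with $\rho(\gamma)<1$, and Lemma~\ref{lem:period}(c) gives the convergence. Since $\|V-V^\star\|_\infty\le2W_\gamma$, small sublevel sets of $W_\gamma$ lie in $\{0<V_i<\overline V\}$. By the same lemma, solutions cannot leave them. This proves (a).

For matched gains, $\gamma_0(\overline V)\to g^\star/(1+g^\star)$ as $\overline V\downarrow\max_iV_i^\star$. The first half of (b) thus follows from (a). The second half is Lemma~\ref{lem:matched}.
\end{proof}

Two tunings with a small parameter $\mu$ are proposed in~\cite{KCS}, one for voltage regulation and one for reactive power sharing. Their dynamics differ sharply. Let $\Lambda:=\Vn\max_ir_i|B_i^{\rm sh}|$, which is the largest per-unit droop caused by a local load at nominal voltage.

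\begin{theorem}\label{thm:tuning}
Let $0<\mu\le\frac12$, and consider any configuration.
\begin{enumerate}
\item[(a)] If $(\beta_{V_i},\beta_{Q_i})=(0,\mu-1)$ for all $i$, the conclusions of Theorem~\ref{thm:main}(iii) hold, and $|V_i^\star-\Vn|\le\mu\Lambda\Vn$.
\item[(b)] If $(\beta_{V_i},\beta_{Q_i})=(\mu-1,0)$ for all $i$ and $\mu+4\Lambda<\frac12$, every feasible steady state is unstable. Arbitrarily near it there are initial states from which $V$ leaves $(0,2\Vn]^n$ in finite time.
\item[(c)] Keep the gains of (b), allow any $\Lambda$, and let each ramp end at $u(t_s)+\eta(x_s-u(t_s))$, where $0<\eta\le\mu/(1+\mu)$. Then the conclusions of Theorem~\ref{thm:main}(iii) hold. If the steady state is feasible, then $|r_iQ_i^\star-r_jQ_j^\star|\le2\mu\Vd$ for all $i,j$.
\end{enumerate}
\end{theorem}

\begin{proof}
\step{Step 1: Regulation.}
The pair in (a) satisfies~\eqref{eq:region}. Here $h=1$ and $p=\kappa_i=\mu$, and $z^\star\ge0$ by Lemma~\ref{lem:steady}. If $w^\star<0$, the last two arguments of~\eqref{eq:Phi} exceed $w^\star$. If $w^\star>\max_iz_i^\star$, the first two are below $w^\star$. Hence $0\le w^\star\le\max_iz_i^\star$, and so $\min_iV_i^\star\le\Vn$. Lemma~\ref{lem:steady}, applied at a bus of smallest voltage, gives
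\[
|V_i^\star-\Vn|=|w^\star-z_i^\star|\le\max_jz_j^\star\le\sigma\Vn^2=\mu\Lambda\Vn .
\]

\step{Step 2: Instability.}
In (b), $h=p=1/\mu$ and $\kappa_i=h+1-\mu$. Take $\overline V=2\Vn$, which exceeds every $V_i^\star$ by Lemma~\ref{lem:steady}. The same lemma gives $g\le4\Lambda/\mu$, so
\[
\theta:=h(1-\gamma_0)-1\ge\frac1{\mu+4\Lambda}-1>1 .
\]
Start from $\tz=0$ and any $\tw\ne0$, and suppose that $V$ stays in $(0,2\Vn]^n$. If $\|\tz\|_\infty\le\gamma_0|\tw|$ at $t_s$, each number listed in Lemma~\ref{lem:period}(a) has the sign of $-\tw$ and modulus at least $\theta|\tw|$. Thus $|\tw(t_{s+1})|\ge\theta|\tw(t_s)|$. Lemma~\ref{lem:period}(b), with $R=|\tw(t_{s+1})|$ and $\gamma=\gamma_0$, gives $\|\tz\|_\infty\le\gamma_0|\tw|$ at $t_{s+1}$. By induction, $|V_i(t_s)-V_i^\star|\ge(1-\gamma_0)\theta^s|\tw(0)|\to\infty$, a contradiction.

\step{Step 3: Relaxation.}
Relaxing the update changes neither the steady states nor Lemma~\ref{lem:period}(b). Since $\eta(1+h)\le1$, Lemma~\ref{lem:period}(a) gives $|\tw(t_{s+1})|\le\rho_\eta(\gamma)W_\gamma(t_s)$, where
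\[
\rho_\eta(\gamma):=\max\{1-\eta h(1-\gamma),\ 1-\eta(1+h)+\eta(1+h-\mu)\gamma\}.
\]
This function satisfies~\eqref{eq:rho1}. So Lemma~\ref{lem:period}(c) and Steps~2 and~3 of the proof of Theorem~\ref{thm:main} hold with $\rho_\eta$ in place of $\rho$. Finally, \eqref{eq:droop} gives $r_iQ_i^\star-r_jQ_j^\star=\mu(V_j^\star-V_i^\star)$.
\end{proof}

Part (b) covers, for example, all $\mu\le0.01$ and $\Lambda\le0.12$. For $n=1$ every state is feasible, and the voltage leaves any band $|V-\Vn|\le R_V$ with $\Vd<R_V<\Vn$ while still positive. An invariance result such as~\cite[Theorem~1]{KCS} therefore needs some restriction on the gains.

\subsection{Analysis of the Frequency Loop}

The phase dynamics of~\cite{KCS} are $\dot\delta_i=\omega_i$ and
\begin{equation}\label{eq:freq}
\tau_{P_i}\dot\omega_i=\omega_{\rm nom}-\omega_i-r_{\omega_i}\Big(G_{ii}V_i^2+\sum_{j\ne i}|B_{ij}|V_iV_j(\delta_i-\delta_j)-P_i^{\rm gfl}(t)\Big),
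\end{equation}
where $\tau_{P_i},r_{\omega_i}>0$, $G_{ii}$ is a shunt conductance and $P_i^{\rm gfl}$ is the grid-following injection. The estimates in~\cite{KCS} take the $\tau_{P_i}$ equal and treat the weights $|B_{ij}|V_iV_j$ as constant. Both restrictions can be dropped when $V$ converges exponentially. If $\sup_s\Delta_s<\infty$, this is the case for the convergent solutions of Theorems~\ref{thm:main}, \ref{thm:load} and~\ref{thm:tuning}.

\begin{theorem}\label{thm:freq}
Let $V(t)$ converge exponentially to a positive vector $V^\star$. Fix $\overline P\in\mathbb R^n$, let $\Pi$ be the orthogonal projection onto $\mathbf 1^\perp$, and set
\[
\omega^\star:=\omega_{\rm nom}+\frac{\sum_i\big(\overline P_i-G_{ii}(V_i^\star)^2\big)}{\sum_i1/r_{\omega_i}} .
\]
There are $\delta^\star\in\mathbf 1^\perp$ and $K,\nu>0$ such that, along every solution of~\eqref{eq:freq}, $X:=(\Pi\delta-\delta^\star,\ \omega-\omega^\star\mathbf 1)$ satisfies
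\[
\|X(t)\|\le K\big(1+\|X(0)\|\big)e^{-\nu t}+K\sup_{0\le t'\le t}\|P^{\rm gfl}(t')-\overline P\| .
\]
\end{theorem}

\begin{proof}
Let $J:=\diag(\tau_{P_i}/r_{\omega_i})$ and $D:=\diag(1/r_{\omega_i})$, and let $L^\star$ be the Laplacian with weights $|B_{ij}|V_i^\star V_j^\star$. The vector with entries $\overline P_i-G_{ii}(V_i^\star)^2-(\omega^\star-\omega_{\rm nom})/r_{\omega_i}$ sums to zero, so it equals $L^\star\delta^\star$ for some $\delta^\star\in\mathbf 1^\perp$. On $\mathbf 1^\perp\times\mathbb R^n$ we obtain
\[
\dot X=(A^\star+E(t))X+e(t)+\big(0,\,J^{-1}(P^{\rm gfl}-\overline P)\big),\qquad A^\star X:=\big(\Pi X_2,\,-J^{-1}(L^\star X_1+DX_2)\big),
\]
where $E(t)$ and $e(t)$ decay exponentially.

Along $\dot X=A^\star X$, the positive definite form $X_1^\top L^\star X_1+X_2^\top JX_2$ has derivative $-2X_2^\top DX_2$, and $X_2\equiv0$ forces $X_1=0$. By LaSalle's principle, $\|e^{A^\star t}\|\le K_0e^{-\nu_0t}$ for some $K_0,\nu_0>0$. Gronwall's inequality then bounds the transition matrix of $A^\star+E$ from $t'$ to $t$ by $K_0\exp(K_0\int_0^\infty\|E\|)\,e^{-\nu_0(t-t')}$. Variation of constants gives the claim.
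\end{proof}

\subsection{Supporting Results}\label{sec:support}

\begin{lemma}\label{lem:steady}
If $a_{\max}\Vd<a_{\min}\Vn$, and in particular for matched gains, a steady state exists. Every feasible steady state has $|V_i^\star-\Vn|\le\Vd$ for all $i$. For matched gains, every steady state has $0\le c_i\le\sigma\min_jV_j^\star$ for all $i$.
\end{lemma}

\begin{proof}
For $u>-a_{\min}\Vn$, put $E_i:=\Vn+u/a_i>0$. The function
\[
\sum_i\frac{V_i-E_i\ln V_i}{k_i}+\frac12V^\top\mathcal BV
\]
has a positive definite Hessian on $(0,\infty)^n$, and it tends to $+\infty$ at the boundary and at infinity. Its only critical point $V(u)$ is the positive solution of $V_i+k_iQ_i(V)=E_i$. By the implicit function theorem, $V(u)$ is continuous in $u$.

By~\eqref{eq:Q}, $Q_i>0$ at a bus of largest voltage, and $k_iQ_i\le\sigma V_i^2$ at a bus of smallest voltage. Hence
\[
\max_iV_i\le\max_iE_i,\qquad\min_iV_i+\sigma(\min_iV_i)^2\ge\min_iE_i .
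\]
Evaluate~\eqref{eq:med} at $V=V(u)$ and $q=Q(V(u))$. Its first and third arguments are nonnegative for $u=-a_{\max}\Vd$ and negative for large $u$. So the median vanishes for some $u$, and this gives a steady state. At a feasible steady state, the first argument is at most the third and $0$ lies between them. This is the stated voltage band.

For matched gains, $k_iQ_i^\star=z_i^\star=\Vn+w^\star-V_i^\star$. This is smallest at a bus of largest voltage, where it is positive. Consequently $c_i=z_i^\star/V_i^\star$ is positive, and it is largest at a bus of smallest voltage. There it is at most $\sigma\min_jV_j^\star$.
\end{proof}

\begin{lemma}\label{lem:period}
Fix a steady state and $\overline V>0$, and write $\gamma_0=\gamma_0(\overline V)$. In (b) and (c), let $\gamma_0\le\gamma\le1$ and $t\in[t_s,t_{s+1}]$, and let $0<V_i\le\overline V$ on $[t_s,t]$ for all $i$.
\begin{enumerate}
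\item[(a)] $\Phi(w,z)-w^\star$ lies in the convex hull of the numbers $(1-h)\tw+h\tz_j$, $1\le j\le n$, and $-p\tw+\frac1n\sum_i\kappa_i\tz_i$.
\item[(b)] If $|\tw(t_s)|\le R$, $|\tw(t_{s+1})|\le R$ and $\|\tz(t_s)\|_\infty\le\gamma R$, then
\[
\|\tz(t)\|_\infty\le\big(\gamma_0+(\gamma-\gamma_0)e^{-(t-t_s)/(2\tau_{\max})}\big)R .
\]
\item[(c)] If $\rho(\gamma)\le1$, then $W_\gamma(t)\le W_\gamma(t_s)$. If also $t=t_{s+1}$, then $W_\gamma(t_{s+1})\le\lambda W_\gamma(t_s)$, where
\begin{equation}\label{eq:rate}
\lambda:=\max\Big\{\rho(\gamma),\ \frac{\gamma_0}\gamma+\Big(1-\frac{\gamma_0}\gamma\Big)e^{-\Delta/(2\tau_{\max})}\Big\}.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
\step{Step 1: The update.}
The maximum, minimum and median are nondecreasing in each argument and commute with adding a constant to all arguments. The increment of each therefore lies between the smallest and the largest increment of its arguments. Applying this to~\eqref{eq:Phi} proves (a).

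\step{Step 2: An exact equation for the deviation.}
We have the identity
\[
k_i\big(Q_i(V)-Q_i^\star\big)=k_iV_i\big(\mathcal B(V-V^\star)\big)_i+c_i(V_i-V_i^\star),
\]
and $V_i-V_i^\star=\tw-\tz_i$. With $g_i:=\sigma_iV_i+c_i\in[-c_-,g]$, equation~\eqref{eq:z} gives
\begin{equation}\label{eq:dev}
\tau_i\dot{\tz}_i=-(1+g_i)\tz_i+g_i\tw+k_iV_i\sum_{j\ne i}|B_{ij}|(\tz_j-\tz_i)-\epsilon_i(\tw+\tau_i\dot{\tw}).
\end{equation}

\step{Step 3: Comparison.}
The condition $\gamma_0\le1$ implies $\vartheta+2c_-\le\gamma_0\le1$. In particular, $1+g_i\ge\frac12$. Moreover $|x|+\vartheta\le\gamma_0(1+x)$ holds at $x=g$ and at $x=-c_-$, and by convexity it holds between them.

Let $y:=\|\tz\|_\infty$. Since $|\tw|\le R$ and $|\dot{\tw}|\le2R/\Delta$, equation~\eqref{eq:dev} at a maximizing bus gives, almost everywhere,
\[
\tau_i\dot y\le-(1+g_i)y+(|g_i|+\vartheta)R\le-(1+g_i)(y-\gamma_0R).
\]
Thus $\dot y\le-(y-\gamma_0R)/(2\tau_{\max})$ whenever $y\ge\gamma_0R$, which proves (b).

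For (c), take $R=W_\gamma(t_s)$. Part (a) gives $|\tw(t_{s+1})|\le\rho(\gamma)R\le R$. Now apply (b) and use $t_{s+1}-t_s\ge\Delta$.
\end{proof}

The last two lemmas use periodic sampling. They rely on the standard fact that a fixed point of a smooth map is unstable if its Jacobian has an eigenvalue of modulus greater than one. All states near the steady states constructed are feasible, so the extension~\eqref{eq:med} plays no part.

\begin{lemma}\label{lem:matched}
Fix $n$, matched gains and $\hat g>0$, and put $\gamma:=\hat g/(1+\hat g)$. If $\rho(\gamma)>1$, some configuration has an unstable feasible steady state with $g^\star\le\hat g$.
\end{lemma}

\begin{proof}
\step{Step 1: Uniform states.}
Let $\chi:=\frac1n\sum_i(1-a)/b_i$, so that $\kappa\ge\frac1n\sum_i\kappa_i=p+\chi$. Given $v>0$, choose the shunts so that $\sigma_i=\hat g/(2v)$ for all $i$. For any lines, the state with $V_i=v$ and $z_i=\hat gv/2$ is an equilibrium of~\eqref{eq:z} under constant $w$. At this state
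\begin{gather*}
\Phi-w=\med\{h(\Vn-\Vd-v),\ \psi(v),\ h(\Vn+\Vd-v)\},\\
\psi(v):=(1+p)(\Vn-v)+\tfrac12(\chi-1)\hat gv .
\end{gather*}
If the median vanishes, the state is a feasible steady state with $g^\star=\hat g$.

Without line terms, \eqref{eq:dev} linearizes to $\tau_i\dot{\tz}_i=(1+\hat g)(\gamma\tw-\tz_i)$. Take $\Delta=1$ and $\Delta_s=M^2$. Call bus $i$ \emph{slow} if $\tau_i=(1+\hat g)M$, and \emph{fast} if $\tau_i=(1+\hat g)/M$. A slow bus settles during the hold but does not follow the ramp, whereas a fast bus does both. Solving the scalar equation and letting $M\to\infty$ gives
\begin{equation}\label{eq:limit}
\tz_i(t_{s+1})=\gamma\tw(t_s)\quad\text{(slow)},\qquad\tz_i(t_{s+1})=\gamma\tw(t_{s+1})\quad\text{(fast)}.
\end{equation}

\step{Step 2: The case $p+\kappa\gamma>1$.}
We may assume $(\chi-1)\hat g\le1$. Otherwise, lower $\hat g$ to $1/(\chi-1)$; then $\gamma=1/\chi$ and $\kappa\gamma>1$, so we remain in this case. The zero $v$ of $\psi$ now lies in $(0,2\Vn)$. Choose $\Vd\in(|v-\Vn|,\Vn)$. Near the resulting steady state, $\Phi$ equals its second argument, so the period map is smooth.

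Make bus $i$ slow if $\kappa_i\ge0$ and fast otherwise, and put $\kappa_\pm:=\frac1n\sum_i\max\{\pm\kappa_i,0\}$. By~\eqref{eq:limit}, every nonzero root $\xi$ of
\[
\xi^2+(p+\gamma\kappa_-)\xi-\gamma\kappa_+
\]
is an eigenvalue of the limiting Jacobian. An eigenvector has $\tw=1$, with $\tz_i=\gamma/\xi$ at slow buses and $\tz_i=\gamma$ at fast ones. At $\xi=-1$ the polynomial equals $1-p-\kappa\gamma<0$, so it has a root below $-1$. An eigenvalue outside the unit disk persists for some finite $M$. It persists again when the buses are joined by sufficiently weak lines.

\step{Step 3: The case $p+\kappa\gamma\le1<|1-h|+h\gamma$.}
Here $h>1$. Also $\chi\ne1$. Indeed, $\chi=1$ and the arithmetic--harmonic mean inequality would give $p\ge h-1$ and $\kappa\ge h$, contrary to the case assumption.

Take $v=\Vn+\sgn(\chi-1)\Vd$, with $\Vd$ so small that $\psi(v)$ has the sign of $\chi-1$. The three arguments of the median in Step~1 are then distinct. The median is $0$, and it is attained by the first or the third argument. Make all buses slow. Solutions preserve the subspace $z_1=\dots=z_n$, and the line terms vanish on it. On this subspace and near the steady state, $\tw(t_{s+1})=(1-h)\tw(t_s)+h\tz_1(t_s)$. The limiting characteristic polynomial is $\xi^2+(h-1)\xi-h\gamma$, which is negative at $-1$. So the steady state is unstable for large $M$.
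\end{proof}

\begin{lemma}\label{lem:mismatch}
Let two gain pairs have $1+\beta_V$ equal to $a'$ and $a''$, where $a'>a''\ge1$. Then some configuration on a path, using only these two pairs, has an unstable feasible steady state.
\end{lemma}

\begin{proof}
We build a network whose response from $u$ to $V_1$ has a zero in the right half-plane. We then use the classical root-locus observation that fast feedback draws a pole to such a zero.

\step{Step 1: A chain with an unstable zero.}
Let $n=2N$. Give buses $1,\dots,N$ the first pair and the other buses the second, and put $d:=(1/a_i)_{i=1}^n$. Define $A$ by $(Ay)_i=y_i-y_{i+1}$, with $y_{n+1}:=0$. Then
\[
f(\zeta):=e_1^\top(\zeta I+A)^{-1}d=\sum_{i=1}^n\frac{(1+\zeta)^{-i}}{a_i}=\Big(\frac1{a'}+\frac{(1+\zeta)^{-N}}{a''}\Big)\sum_{i=1}^N(1+\zeta)^{-i}.
\]
This vanishes at $\zeta_0:=(a'/a'')^{1/N}\exp(\pi\sqrt{-1}/N)-1$. Since $\operatorname{Re}\zeta_0=N^{-1}\ln(a'/a'')+O(N^{-2})$, we can fix $N$ with $\operatorname{Re}\zeta_0>0$.

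\step{Step 2: Fast sampling.}
With $\Delta_s=\Delta=T/2$ and the same hold and ramp as before, consider
\begin{equation}\label{eq:chain}
\dot y=-Ay+d\,\dot{\tilde u},\qquad\tilde u(t_{s+1})=\tilde u(t_s)-y_1(t_s).
\end{equation}
Over one period, $y$ is multiplied by $e^{-AT}-\Gamma_Tde_1^\top$, where $\Gamma_T:=\frac2T\int_0^{T/2}e^{-At}dt$. Let $A_T:=(I-e^{-AT})/T$, whose only eigenvalue is positive. By the matrix determinant lemma, $1+T\zeta$ is an eigenvalue of the period map whenever $\operatorname{Re}\zeta>0$ and
\[
f_T(\zeta):=T+e_1^\top(\zeta I+A_T)^{-1}\Gamma_Td=0 .
\]
As $T\to0$, the analytic functions $f_T$ converge to $f\not\equiv0$ locally uniformly on $\operatorname{Re}\zeta>0$. By Hurwitz's theorem, $f_T$ has a zero there for small $T$. Fix such a $T$. The period map of~\eqref{eq:chain} then has an eigenvalue outside the unit disk.

\step{Step 3: A network and its steady state.}
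Fix $\Vd$, put $v:=\Vn-\Vd$, and let $M$ be large. On the path $1,\dots,n$, take $|B_{i,i+1}|=M^{2i}$, and choose $r_i$ so that $k_i=M^{2-2i}$. Then $k_i|B_{i,i+1}|=M^2$ and $k_{i+1}|B_{i,i+1}|=1$. Prescribe
\[
u^\star=M,\qquad V_1^\star=v,\qquad V_i^\star=v+M^{-2}\quad(i\ge2).
\]
Equilibrium in~\eqref{eq:droop} requires $k_iQ_i^\star=M/a_i+\Vn-V_i^\star$. The lines contribute $O(1)$ to the left side. So the requirement is met by shunts with $\sigma_i=M/(a_iv^2)+O(1)>0$, and then
\[
\ell_i:=1+c_i+\sigma_iV_i^\star=\frac{2M}{a_iv}+O(1).
\]
Since $a_i\ge1$ and $q_i^\star>0$, we have $\bar\alpha\le\Vd\max_ib_i<u^\star$. The three arguments in~\eqref{eq:med} are thus zero, negative and positive, in that order, and we have a feasible steady state. Bus~$1$ alone has the smallest voltage. Near the steady state, the update is therefore $u(t_{s+1})=u(t_s)-(V_1(t_s)-V_1^\star)$.

\step{Step 4: Passage to the chain.}
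With $y:=V-V^\star$ and $\tilde u:=u-u^\star$, the linearization of~\eqref{eq:Q}--\eqref{eq:droop} is
\[
\tau_i\dot y_i=-\ell_iy_i+k_iV_i^\star\sum_{j\ne i}|B_{ij}|(y_j-y_i)+(\tilde u+\tau_i\dot{\tilde u})/a_i .
\]
Choose $\tau_i=vM^2$ for $i<n$, and $\tau_n=\ell_n$. After division by $\tau_i$, the coefficients converge to those of~\eqref{eq:chain} as $M\to\infty$. Hence the Jacobian of the period map converges to the period map of~\eqref{eq:chain}. For large $M$ it has an eigenvalue outside the unit disk.
\end{proof}

The networks of Lemma~\ref{lem:mismatch} are heavily loaded and strongly graded. For a given network, Theorem~\ref{thm:load}(a) can still certify a mismatch in $\beta_V$.

\end{document}
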